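# Variable Screening for Integrated Time Series, and a Conditional Computational Threshold at Order 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with $n$ observations and $p\ge n$ covariates, at most $s$ of them active, when the covariates are nonstationary and may react to past errors. We assume that the errors are conditionally centered and sub-Gaussian, that the covariates have nondegenerate innovations, and that $\vartheta=s\log p/n$ is small. No mixing condition or model of cointegration is used. If the first differences of the covariates are bounded in mean square, a linear program attains squared coefficient error $O(\vartheta)$, as for independent data. For covariates integrated of order at most $d>1/2$, in a pathwise sense, a convex program tuned with $s$ and $d$ attains squared coefficient error $O(\vartheta^{\min(1,2/g)})$ and in-sample prediction error $O(\vartheta^{1/g})$, where $g=\max(d+1/2,\,2d-1)$. Exhaustive search attains $O(\vartheta)$ for both when the covariates are polynomially bounded. Assuming the conjectured hardness of negatively spiked sparse principal component analysis, no polynomial time procedure improves either exponent uniformly in $s$. Under this conjecture, persistence makes coefficient estimation computationally harder exactly when $d>3/2$.

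## 1. Introduction

Large collections of time series are routinely searched for the few that predict a given response. In macroeconomics and finance many of the candidates are highly persistent. Some have unit roots, some are cointegrated, and some appear to be integrated twice. With thousands of series and a short record, these cases cannot be told apart in advance.

We consider the model
$$Y_t=x_t^T\beta+\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$
where $x_t\in\mathbb R^p$ and $\beta$ has at most $s$ nonzero entries. For well conditioned independent data, the optimal order of $|\hat\beta-\beta|^2$ is $s\log(p/s)/n$ [25]. When $p\ge s^2$ this is of order
$$\vartheta=\frac{s\log p}{n}.$$

Sure Independence Screening (SIS) [8] ranks covariates by marginal correlation. Yousuf [27] extended its theory to stationary short memory series and showed by simulation that it deteriorates as persistence grows. His remedy, generalized least squares screening (GLSS), whitens each marginal regression first. He left long memory and nonstationary series as open directions.

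Whitening has a price. SIS needs $\epsilon_t$ to be uncorrelated only with $x_t$, whereas the orthogonality condition for GLSS (Condition G in [27]) also involves later covariates. For integrated series whitening amounts to differencing, and feedback from errors to later covariates then causes bias. For example, let $x_t$ be a scalar Gaussian random walk and let $\epsilon_t=x_{t+1}-x_t$. Least squares on first differences converges to $\beta-1$. We ask how much of the robustness of GLSS to persistence can be kept when such feedback is allowed.

Penalized least squares does not settle this. Its theory is well developed for stationary series [4, 26]. For a random walk, however, $n^{-1}\sum_tX_{tj}\epsilon_t$ is of order one, and so is the mean square of a cointegrating combination. The usual Lasso bound therefore does not tend to zero. Unit roots and cointegration are treated in [15, 17, 23] under structural models for the regressors, and for pure unit root regressors such models give faster rates than ours. Inference is studied in [9], and folded concave penalties for cointegrated regressors in [7]. Least squares for marginally stable systems is understood when $n>p$ [22]. We know of no earlier polynomial time method with the rate $\vartheta$ under unrestricted cointegration and feedback.

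In this work we give such a method, and we find how far it can be pushed. For covariates integrated of order at most $d$, the squared errors have the following orders under the conditions of Sections 3 and 4.

| | Coefficients | In-sample prediction |
|---|---|---|
| Exhaustive search, any $d$ | $\vartheta$ | $\vartheta$ |
| Convex program, $1/2<d\le 3/2$ | $\vartheta$ | $\vartheta^{2/(2d+1)}$ |
| Convex program, $d\ge 3/2$ | $\vartheta^{2/(2d-1)}$ | $\vartheta^{1/(2d-1)}$ |

We then show by reduction that the exponents below one cannot be improved in polynomial time, unless negatively spiked sparse principal component analysis is easy. Under that conjecture, ordinary unit roots cost nothing for coefficient estimation but lower the prediction exponent to $2/3$. Beyond $d=3/2$ screening itself becomes harder. This second loss is caused by feedback, since it disappears when the errors are independent of the covariates.

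Several ingredients have precedents. Differenced regressors are familiar instruments [2, 3, 20], and $\ell_1$ minimization under instrument constraints appears in [10]. Positivity of a causal filter is a classical device in recursive identification [16]. Here that positivity replaces every assumption on instrument strength. Computational lower bounds for sparse regression with ill conditioned designs were obtained in [6, 13, 28], and our reduction starts from the problem used in [6, 13]. Our hard instances have well conditioned innovations, and the new step is to use feedback to hide the information that those innovations carry.

Section 2 sets notation. Section 3 treats unit roots, and Section 4 treats general orders of integration. Section 5 gives the lower bounds, Section 6 concludes, and the proofs are in the Appendix.

## 2. Preliminaries

Write (1) as $y=X\beta+\epsilon$, and let $X_j$ be the $j$th column of $X$. Let $\mathcal M_*=\{j:\beta_j\ne0\}$ and $\beta_{\min}=\min_{j\in\mathcal M_*}|\beta_j|$. Throughout, $p\ge n\ge3$, $s\ge1$ and $\lambda=\sqrt{\log p/n}$.

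The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. On $\mathbb R^n$ we put $\langle a,b\rangle_n=a^Tb/n$ and $\|a\|_n^2=\langle a,a\rangle_n$.

With $B$ the lag operator, define
$$\nabla=1-B,\qquad M_r=\frac{B+\dots+B^r}{r},\qquad \nabla_r=1-M_r .$$
Thus $\nabla_r$ subtracts the mean of the previous $r$ values, and $\nabla_1=\nabla$. We will use
$$\nabla M_r=\frac{B-B^{r+1}}r,\qquad \nabla_r=Q_r\nabla,\tag{2}$$
where $Q_r$ is a polynomial in $B$ whose coefficients are nonnegative and sum to at most $r$. When a filter is applied to a vector in $\mathbb R^n$, entries that would need data from before time 1 are set to zero.

An estimate $\hat\beta$ and a threshold $\gamma_n>0$ give the screened set $\hat{\mathcal M}_{\gamma_n}=\{j:|\hat\beta_j|\ge\gamma_n\}$. If $\beta_{\min}\ge2\gamma_n$, each misclassified coordinate is in error by at least $\gamma_n$. Hence
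$$|\hat{\mathcal M}_{\gamma_n}\,\triangle\,\mathcal M_*|\le|\hat\beta-\beta|^2/\gamma_n^2 .\tag{3}$$

The positive constants $C,c,c_0$ depend only on the constants in the conditions and on the tuning constant $A$ below. They never depend on $n$, $p$, $s$ or $\beta$.

## 3. Screening with Unit Roots

Let $(\mathcal F_t)$ be a filtration to which $x_t$ is adapted. Fix integers $h\ge1$ and $m\ge0$. In this section $m=0$.

**Condition A.** $\epsilon_t$ is $\mathcal F_{t+h}$-measurable, and $E(e^{a\epsilon_t}\mid\mathcal F_t)\le e^{a^2/2}$ for all real $a$.

**Condition B.** For some $\kappa>0$, all unit vectors $v$ and all $t>n/2$,
$$P\big(|v^T\nabla^{m+1}x_t|\ge\kappa\mid\mathcal F_{t-h}\big)\ge1/2 .$$

**Condition C.** With probability at least $1-1/p$, $\max_j\|\nabla X_j\|_n\le K$.

Condition A normalizes the error scale to one. It allows lagged responses among the covariates, arbitrary feedback, and the overlapping errors of $h$-step forecasts. Condition B says that no combination of the covariates is perfectly predictable. It holds if $x_t$ is Gaussian given $\mathcal F_{t-1}$ with covariance at least $4\kappa^2I$, whatever its conditional mean. Condition C concerns one series at a time. It permits unit roots, near unit roots, drifts, common factors and cointegration of any rank.

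Define $\hat\beta$ by the linear program
$$\min_b|b|_1\quad\text{subject to}\quad\max_j|\langle\nabla X_j,\,y-Xb\rangle_n|\le\sqrt{6h}\,K\lambda,\qquad|Y_1-x_1^Tb|\le2\sqrt{\log p}.\tag{4}$$
The first constraint asks that no covariate survive a marginal screen of the residual. The covariate is differenced, which removes its persistence. The residual is not differenced, which keeps the screen valid under feedback. Such a screen retains the signal because, for every real sequence $(e_t)$,
$$\sum_{t=t_0+1}^ne_t\nabla e_t=\frac12\sum_{t=t_0+1}^n(\nabla e_t)^2+\frac{e_n^2-e_{t_0}^2}2.\tag{5}$$

**Theorem 1.** *Suppose Conditions A, B (with $m=0$) and C hold, and $\vartheta\le c_0$. With probability at least $1-10/p$, the program (4) is feasible and every solution satisfies the following.*

*(i) $|\hat\beta-\beta|^2\le C\vartheta$.*

*(ii) If $\beta_{\min}\ge2\gamma_n$, then $|\hat{\mathcal M}_{\gamma_n}\triangle\mathcal M_*|\le C\vartheta/\gamma_n^2$. If also $\gamma_n^2>C\vartheta$, then $\hat{\mathcal M}_{\gamma_n}=\mathcal M_*$.*

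The program does not use $s$, and nothing is assumed about initial values. Independent standard Gaussian data satisfy the conditions, so the rate in (i) is minimax optimal for $p\ge s^2$ [25]. For bounded $s$ and $\beta_{\min}\asymp n^{-a}$ with $0\le a<1/2$, part (ii) permits $\log p=o(n^{1-2a})$. This is the range obtained in [8] for independent Gaussian data, and no marginal signal condition is needed.

**Corollary 2.** *Let $w_t=\sum_{i=1}^kA_iw_{t-i}+\eta_t$, where $\eta_t\sim N(0,\Sigma_\eta)$ is independent of the past. Suppose that $\Sigma_\eta$ has diagonal entries at most one and eigenvalues bounded below, that $k$ and $\sum_i\|A_i\|$ are bounded, and that each row of $(A_1,\dots,A_k)$ is $s$-sparse. Suppose that $x_t=(w_t^T,\dots,w_{t-k+1}^T)^T\in\mathbb R^p$ satisfies Condition C and that $\vartheta\le c_0$. Then, with probability at least $1-10/p$, (4) estimates every row with squared error at most $C\vartheta$.*

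No stability margin appears. For instance, take $k=1$, $w_0=0$, bounded $\|\Sigma_\eta\|$, and any symmetric $A_1$ with spectrum in $[0,1]$. The transfer function $(1-z)(I-A_1z)^{-1}$ has norm at most 2 in the unit disc, so Condition C follows from inequality (8) below.

## 4. General Orders of Integration

Fix $d>1/2$, and put
$$m=\lfloor d-1/2\rfloor,\qquad g=\max(d+1/2,\;2d-1).$$
We define the order of integration through the size of fluctuations at each time scale.

**Condition D.** With probability at least $1-1/p$, for all $j$ and all integers $1\le r\le(n/\log p)^{1/g}$,
$$\|\nabla_r^{m+1}X_j\|_n\le Kr^{d-1/2},\qquad\|\nabla_r^m\nabla X_j\|_n\le Kr^{(d-3/2)_+}.$$

These are upper bounds, so different series may have different orders. Gaussian $I(d)$ series with integer $d$ satisfy them. So do fractional ones with $d\neq3/2$, when $\log p$ is at most a small power of $n$ (Section 7.2).

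Let $\ell$ be the largest power of two not exceeding $\vartheta^{-1/g}$. For a sufficiently large constant $A$, put
$$t_0=m\ell+1,\qquad H=\nabla_\ell^m\nabla,\qquad\mu_1=A\lambda\ell^{d-1/2},\qquad\mu_2=A\lambda\ell^{(d-3/2)_+}.$$
Define $\hat\beta$ by the convex quadratic program
$$\begin{gathered}\min_b\ \|y-Xb\|_n^2+4\mu_1|b|_1\\ \text{subject to}\quad\max_j|\langle HX_j,\,y-Xb\rangle_n|\le\mu_2,\qquad|Y_{t_0}-x_{t_0}^Tb|\le2\sqrt{\log p}.\end{gathered}\tag{6}$$

**Theorem 3.** *Suppose Conditions A, B and D hold, and $\vartheta\le c_0$. With probability at least $1-10/p$, the program (6) is feasible and every solution satisfies the following.*

*(i) $|\hat\beta-\beta|^2\le C\vartheta^{\min(1,2/g)}$.*

*(ii) $\|X(\hat\beta-\beta)\|_n^2\le C\vartheta^{1/g}$.*

*(iii) If $\beta_{\min}\ge2\gamma_n$, then $|\hat{\mathcal M}_{\gamma_n}\triangle\mathcal M_*|\le C\vartheta^{\min(1,2/g)}/\gamma_n^2$.*

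In particular, with $\gamma_n=\beta_{\min}/2$, screening makes $o(s)$ mistakes as soon as $s\beta_{\min}^2\gg\vartheta^{\min(1,2/g)}$.

The next result gives two benchmarks, both proved by standard arguments. The first needs a mild bound on the levels.

**Condition E.** With probability at least $1-1/p$, $\max_{t,j}|X_{tj}|\le p^K$.

**Proposition 4.** *Under the assumptions of Theorem 3, each of the following holds with probability at least $1-10/p$.*

*(i) If Condition E holds, least squares over all $s$-sparse vectors satisfies $|\hat\beta-\beta|^2+\|X(\hat\beta-\beta)\|_n^2\le C\vartheta$.*

*(ii) If $\epsilon$ is independent of $X$, a linear program attains $|\hat\beta-\beta|^2\le C\vartheta$.*

The slower rates in Theorem 3 are therefore not due to a lack of information.

## 5. Computational Lower Bounds

Let $v\in\mathbb R^p$ be uniform among the vectors with $s$ entries equal to $\pm s^{-1/2}$ and the rest zero. Let $2\le\Lambda\le s$. We observe pairs $(u_k,z_k)\in\mathbb R\times\mathbb R^p$, independent given $v$, and test
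$$\begin{aligned}H_0:&\quad(u,z)\sim N(0,I_{p+1}),\\ H_1:&\quad z\sim N\big(0,\,I-(1-\Lambda^{-1})vv^T\big),\qquad u=\tfrac12(w+\sqrt3\,w'),\quad w=\sqrt\Lambda\,v^Tz,\end{aligned}$$
where $w'\sim N(0,1)$ is independent of $z$. Algorithms may use real arithmetic and Gaussian random numbers.

**Conjecture F.** Fix $\zeta>0$, let $s\to\infty$, and let $p\ge s^3$ be polynomial in $s$. No polynomial time test based on at most $s^{1-\zeta}\Lambda$ pairs has both error probabilities tending to zero.

We call $\Lambda=s/2+1$ the *standard case*. It follows from the conjectured hardness of negatively spiked sparse principal component analysis with $s^{2-\zeta}$ samples and one support coordinate revealed. Assumptions of this kind underlie the lower bounds in [6, 13]; see also [5].

To see the connection, let $(z_0,z)\sim N(0,I-\sigma\sigma^T/(s+2))$ with $\sigma=(-1,\sqrt s\,v)$. Then $z$ has its $H_1$ law. Also, $z_0$ depends on $z$ only through $w$, with squared correlation $s/(2s+2)\ge1/4$. Rescaling $z_0$ and adding noise produces $u$. Under the null the same map gives $u$ variance $1+O(1/s)$, which changes the law of $o(s^2)$ samples by $o(1)$ in total variation.

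For all $\Lambda$, the conjecture has the usual support from low degree polynomials [11, 14].

**Lemma 1.** *In the setting of Conjecture F with $\zeta\le1/2$, every polynomial $F$ in the data of degree at most $s^\zeta$ satisfies $|E_1F-E_0F|\le O(s^{-1/2})\sqrt{\operatorname{Var}_0F}$.*

Put $\alpha_d=(g-1)/(2g-1)$, which is less than $1/2$.

**Theorem 5.** *Fix $d>1/2$, $\alpha\in(\alpha_d,1)$ and $\zeta>0$. Let $s=\lfloor n^\alpha\rfloor$ and $p=n^3$. Consider the Gaussian models satisfying Conditions A, B, D and E with $h=1$, $\kappa=1/4$ and a sufficiently large $K=K(d)$. If Conjecture F holds, no polynomial time procedure does any of the following with probability tending to one uniformly over these models.*

*(i) Output $\hat\theta\in\mathbb R^n$ with $\|\hat\theta-X\beta\|_n^2\le n^{-\zeta}\vartheta^{1/g}$.*

*(ii) For $d\ge3/2$: output at most $2s$ indices that include half of $\mathcal M_*$, whenever $|\mathcal M_*|=s$ and $s\beta_{\min}^2\ge n^{-\zeta}\vartheta^{2/g}$.*

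*(iii) For $d\ge3/2$: output $\hat\beta$ with $|\hat\beta-\beta|^2\le n^{-\zeta}\vartheta^{2/g}$.*

*If $\alpha$ is sufficiently close to $\alpha_d$, depending on $d$ and $\zeta$, only the standard case of the conjecture is needed.*

Thus the standard case already rules out any better exponent in Theorem 3. The full conjecture gives tightness, up to factors $n^{o(1)}$, for every $\alpha>\alpha_d$.

The idea behind (ii) is as follows. The present value of a random walk is the conditional mean of its value at the end of a window of length $\ell$. If $|\beta|\ell$ is small, we can therefore make $Y_t$ depend on that later value without violating Condition A. The response then depends on only about $n/\ell$ summaries of the covariates. Condition D allows smooth trends that inflate the variance of these summaries by $\Lambda=\ell^{2d-2}$ in every direction orthogonal to $\beta$. The problem is hard when $n/\ell\ll s\Lambda$, that is, when $\ell^{2d-1}\gg n/s$.

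## 6. Discussion

Filtering the covariates, but not the residuals, gives screening that tolerates both persistence and feedback. It retains the independent data rate up to order of integration $3/2$. Under Conjecture F, no efficient method does so beyond that order.

The results have several limits. The rates are worst case rates, so they do not show the superconsistency available for particular designs. The program (6) needs $s$, $d$, the error scale and the constants in the conditions. The hard instances satisfy Condition D but do not have stationary differences. The best polynomial time rate for $s\le n^{\alpha_d}$ remains open. Finally, Condition A is stronger than the error conditions of [27], and it would be useful to combine the heavy tails allowed there with the nonstationarity allowed here.

## 7. Appendix

### 7.1 Proofs of Results

We begin with two consequences of Condition A. Let $z_t$ be adapted. Along each residue class modulo $h$, successive conditioning gives $E\exp\sum(hz_t\epsilon_t-h^2z_t^2/2)\le1$. Hölder's inequality over the classes, and then Markov's inequality, give
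$$E\exp\Big(z^T\epsilon-\frac h2|z|^2\Big)\le1,\qquad P\big(|\langle z,\epsilon\rangle_n|>\sqrt{6h}\,L\lambda,\ \|z\|_n\le L\big)\le2p^{-3}\tag{7}$$
for each constant $L$. In particular $Ee^{a^T\epsilon}\le e^{h|a|^2/2}$ for all fixed $a$. For any random vector with this property, any fixed matrix $T$ and any $x>0$, the main theorem of [12] implies
$$P\big(|T\epsilon|^2>h(2\|T\|_F^2+3x\|T\|^2)\big)\le e^{-x}.\tag{8}$$
We also use Schur's bound: $\|T\|^2$ is at most the largest absolute row sum of $T$ times its largest absolute column sum.

The next lemma combines the small ball method [18, 22] with the transfer principle of [19].

**Lemma 2.** *Suppose Condition B holds and $\vartheta\le c_0$. Outside an event of probability $1/p$, if $\max_j\|\nabla^{m+1}X_j\|_n\le K$, then for all $v\in\mathbb R^p$,*
$$v^T\hat\Sigma v:=\frac1n\sum_{t>n/2}(v^T\nabla^{m+1}x_t)^2\ge c|v|^2-C\lambda^2|v|_1^2 .$$

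*Proof.* Fix a unit vector $v$, and take $n'=\lfloor n/(2h)\rfloor$ times in $(n/2,n]$ spaced $h$ apart. By Azuma's inequality, the event in Condition B occurs at $n'/4$ or more of them, except with probability $e^{-n'/8}$. In that case $v^T\hat\Sigma v\ge4c_1$, where $c_1=\kappa^2/(64h)$.

On each support of size $k$, choose a net of the unit sphere with radius $\sqrt{c_1/(kK^2)}$. These nets have at most $e^{Ck\log p}$ points in total. Take $k=\lfloor c_2n/\log p\rfloor$ with $c_2$ small. For $c_0$ small we have $k\ge2$, and the union bound costs at most $e^{-n'/16}\le1/p$. Every $k\times k$ principal submatrix of $\hat\Sigma$ has norm at most $kK^2$. Hence $M=\hat\Sigma-c_1I$ is nonnegative on $k$-sparse vectors.

For general $v\neq0$, draw $J$ with $P(J=j)=|v_j|/|v|_1$, and form the vector whose only nonzero entry is $|v|_1\operatorname{sgn}(v_J)$ in position $J$. Let $V$ be the average of $k$ independent such vectors. Then
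$$0\le E\,V^TMV\le(1-1/k)\,v^TMv+K^2|v|_1^2/k,$$
which proves the lemma. ∎

*Proof of Theorem 1.* By (7) and Condition A, the probability that the bound in Condition C holds while $\beta$ is infeasible is at most $4p^{-2}$. Work on the event that $\beta$ is feasible and the conclusion of Lemma 2 holds.

Put $\delta=\hat\beta-\beta$ and $e=X\delta$. Since $|\hat\beta|_1\le|\beta|_1$, we have $|\delta|_1\le2\sqrt s|\delta|$. Feasibility of both vectors gives $|e_1|\le4\sqrt{\log p}$ and
$$\langle\nabla e,e\rangle_n=\sum_j\delta_j\langle\nabla X_j,e\rangle_n\le C\lambda|\delta|_1 .$$
By Lemma 2 and (5),
$$(c-4C\vartheta)|\delta|^2\le\|\nabla e\|_n^2\le C\sqrt\vartheta\,|\delta|+16\lambda^2 .$$
This gives (i), and (ii) follows from (3). ∎

*Proof of Corollary 2.* Let $Y_t$ be a coordinate of $w_{t+1}$. Take the natural filtration and $h=k$. Condition A is immediate.

Given $\mathcal F_{t-k}$, the vector $(\eta_t,\dots,\eta_{t-k+1})$ is an invertible affine function of $\nabla x_t$. Its linear part has norm at most $k(1+\sum_i\|A_i\|)$. Thus $\nabla x_t$ is conditionally Gaussian with covariance bounded below, and Condition B holds.

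In the preceding proof only feasibility depends on the row. A union bound over at most $p$ rows costs $4/p$. ∎

The next lemma controls the noise in the least squares criterion. It splits each covariate into a causally filtered part of moderate size and a smooth part with few degrees of freedom.

**Lemma 3.** *Under the assumptions of Theorem 3, with probability at least $1-4/p$, for all $\delta\in\mathbb R^p$,*
$$|\langle X\delta,\epsilon\rangle_n|\le\mu_1|\delta|_1+C\ell^{-1/2}\|X\delta\|_n .$$

*Proof.* For $t\ge2m+2$, let $r(t)$ be the largest power of two not exceeding $\min\{\ell,\,t/(2m+2)\}$. Define a matrix $G$ by $(Ge)_t=(\nabla_{r(t)}^{m+1}e)_t$ for these $t$, and $(Ge)_t=0$ otherwise. Each $GX_j$ is adapted. Summing Condition D over the powers of two up to $\ell$ gives $\|GX_j\|_n\le C\ell^{d-1/2}$, because $d>1/2$. By (7), for $A$ large,
$$\max_j|\langle GX_j,\epsilon\rangle_n|\le\mu_1$$
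except with probability $3/p$.

Next, $1-\nabla_r^{m+1}=M_r\sum_{i=0}^m\nabla_r^i$. So for $t\ge2m+2$, row $t$ of $I-G$ has entries of size at most $C/r(t)$, located in the $(m+1)r(t)$ columns preceding $t$. Column $i$ meets at most $C\min(i,\ell)$ of these rows, and each of them has $r(t)\ge c\min(i,\ell)$. Hence
$$\|I-G\|\le C,\qquad\|I-G\|_F^2\le C+C\sum_t r(t)^{-1}\le C(n/\ell+\log n).$$
Since $\log n\le\log p\le n/\ell$, (8) gives $\|(I-G)^T\epsilon\|_n^2\le C/\ell$ except with probability $1/p$. The lemma follows from
$$\langle X\delta,\epsilon\rangle_n=\langle GX\delta,\epsilon\rangle_n+\langle X\delta,(I-G)^T\epsilon\rangle_n.\qquad∎$$

*Proof of Theorem 3.* By Condition D, (7) and Condition A, $\beta$ is feasible except with probability $5/p$. Work on the event that it is feasible and that the conclusions of Lemmas 2 and 3 hold. Put $\delta=\hat\beta-\beta$, $e=X\delta$ and $\rho^2=\vartheta^{\min(1,2/g)}$.

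We have $\ell^{-g}\asymp\vartheta$. Checking the cases $d\le3/2$ and $d\ge3/2$ separately gives
$$\sqrt s\,\mu_2\asymp\rho,\qquad\sqrt s\,\mu_1\rho\asymp\ell^{-1},\qquad\ell^{-1}\le C\rho,\qquad\lambda\le\rho.\tag{9}$$

Comparing the objective at $\hat\beta$ and at $\beta$ gives
$$\|e\|_n^2\le2\langle e,\epsilon\rangle_n+4\mu_1\big(2\sqrt s|\delta|-|\delta|_1\big).$$
By Lemma 3, $\frac12\|e\|_n^2+2\mu_1|\delta|_1\le8\mu_1\sqrt s|\delta|+C/\ell$. In view of (9),
$$\|e\|_n^2\le\frac C\ell\Big(1+\frac{|\delta|}\rho\Big),\qquad|\delta|_1\le C\sqrt s\,(|\delta|+\rho).\tag{10}$$

By (2), the filter $\nabla-H=\nabla M_\ell\sum_{i<m}\nabla_\ell^i$ has absolute coefficients summing to at most $C/\ell$. Feasibility gives $\langle He,e\rangle_n\le2\mu_2|\delta|_1$ and $|e_{t_0}|\le4\sqrt{\log p}$. Therefore (5), (9) and (10) yield
$$\frac1{2n}\sum_{t>t_0}(\nabla e_t)^2\le2\mu_2|\delta|_1+\frac C\ell\|e\|_n^2+8\lambda^2\le C\rho(|\delta|+\rho).$$

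Since $g>1$, we have $t_0+m\le n/2$ when $c_0$ is small. Thus
$$\sum_{t>n/2}(\nabla^{m+1}e_t)^2\le4^m\sum_{t>t_0}(\nabla e_t)^2.$$
Lemma 2 and (10) now give
$$c|\delta|^2\le C\rho(|\delta|+\rho)+C\vartheta(|\delta|+\rho)^2 .$$
For $c_0$ small this implies $|\delta|\le C\rho$, which is (i). Part (ii) follows from (10), and (iii) from (3). ∎

*Proof of Proposition 4.* Again write $\delta=\hat\beta-\beta$ and $e=X\delta$.

For (i) we use the method of mixtures [1, 21]. For a set $T$ of $2s$ indices, take $z=X_Ta$ in (7) and integrate over $a\sim N(0,I/h)$. With $V_T=I+X_T^TX_T$ this gives
$$E\Big[(\det V_T)^{-1/2}\exp\big(\epsilon^TX_TV_T^{-1}X_T^T\epsilon/(2h)\big)\Big]\le1 .$$
On the event in Condition E, $\log\det V_T\le Cs\log p$. Markov's inequality and a union bound over $T$ therefore give
$$(e^T\epsilon)^2\le Cs\log p\,(|\delta|^2+|e|^2).$$
Since $\delta$ is $2s$-sparse, Lemma 2 gives $|\delta|^2\le C\|e\|_n^2$. Combine these two bounds with the least squares inequality $|e|^2\le2e^T\epsilon$.

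For (ii), let $D$ be the matrix of $\nabla^{m+1}$. Minimize $|b|_1$ subject to $\max_j|\langle DX_j,D(y-Xb)\rangle_n|\le A\lambda$. We have $\|D^TDX_j\|_n\le2^{m+1}K$, and $\epsilon$ is sub-Gaussian given $X$. So $\beta$ is feasible with the required probability. Then $|\delta|_1\le2\sqrt s|\delta|$ and $\|De\|_n^2\le2A\lambda|\delta|_1$, and Lemma 2 finishes the proof. ∎

*Proof of Lemma 1.* Let $N$ be the number of pairs and $D=\lfloor s^\zeta\rfloor$. Write the covariance under $H_1$, given $v$, as $I+R_v$. It suffices to show that the projection of the likelihood ratio onto polynomials of degree at most $D$ has squared norm $1+O(1/s)$ under $H_0$.

For small symmetric $R$ and $R'$, the likelihood ratios of $N(0,I+R)^{\otimes N}$ and $N(0,I+R')^{\otimes N}$ have inner product $\det(I-RR')^{-N/2}$. Hermite moments of odd degree vanish, and those of degree $2i$ are homogeneous polynomials of degree $i$ in $R$. The squared norm is therefore
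$$E\sum_{i\le D/2}[x^i]\det(I-xR_vR_{v'})^{-N/2},$$
where $v'$ is an independent copy of $v$ and $[x^i]$ extracts a coefficient.

Let $q=v^Tv'$, and let $k$ be the overlap of the two supports, so that $|q|\le k/s$. The matrix $R_vR_{v'}$ has at most two nonzero eigenvalues. They are the squares of the roots of
$$x^2+(1-\Lambda^{-1})qx-\frac q{4\Lambda}=0.$$
Their moduli are at most $2q^2+|q|/(2\Lambda)\le3k^2/(s\Lambda)$. Since $N+D\le2s^{1-\zeta}\Lambda$, the $i$th coefficient is at most
$$\frac{(6k^2s^{-\zeta})^i}{i!}\le\frac{(6k^2)^i}{(i!)^2}\qquad(i\le D).$$
The sum is thus at most $e^{5k}$. An overlap of $k$ has probability at most $(s^2/p)^k\le s^{-k}$. The expectation is at most $1+\sum_{k\ge1}(e^5/s)^k=1+O(1/s)$. ∎

*Proof of Theorem 5.* We convert the pairs $(u_k,z_k)$ into a time series regression, and then convert a successful procedure into a test.

**Step 1: parameters.** We may assume $\zeta$ is so small that $\gamma_0=(1-\alpha)/g+\zeta/4<1$. Put
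$$\Lambda=\min\{n^{\gamma_0(g-1)},\,s/2+1\},\qquad\ell=\lceil\Lambda^{1/(g-1)}\rceil,\qquad N=\lceil n/\ell\rceil+1,\qquad\iota=1/\log n .$$
Then $\ell\asymp n^\gamma$, where $\gamma=\min\{\gamma_0,\alpha/(g-1)\}$. Since $\alpha>\alpha_d$, we have $\gamma>(1-\alpha)/g$. Hence, for some $\zeta'>0$ and all large $n$,
$$2N+\lceil s\log n\rceil\le s^{1-\zeta'}\Lambda.$$
The left side bounds the number of pairs we use. Since $\gamma\le\gamma_0$, we also have
$$n^{1-\zeta}\vartheta^{1/g}=o(\iota^2N),\qquad n^{-\zeta}\vartheta^{2/g}=o(\iota^2/\ell^2).\tag{11}$$
If $\alpha$ is close to $\alpha_d$, then $\alpha/(g-1)<\gamma_0$, so $\Lambda=s/2+1$ for large $n$. This proves the last sentence of the theorem, given the rest.

Fix a smooth function $a\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}a(\cdot-k)=1$. For $0\le k<N$, put $a_k(t)=a(t/\ell-k)$. Then $\sum_{t\in\mathbb Z}a_k(t)=\ell$, and $\sum_ka_k(t)=1$ for $0\le t\le n$.

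We record a smoothness bound. Let $f_t=\sum_k\phi(t/\ell-k)U_k$, where the support of $\phi$ and its derivatives of orders $0,\dots,m+1$ are bounded uniformly in $n$. Then $\sum_t(\nabla^if_t)^2\le C\ell^{1-2i}\sum_kU_k^2$ for $i\le m+1$. By (2),
$$\frac1n\sum_{t\in\mathbb Z}(\nabla_r^if_t)^2\le C\min(1,r/\ell)^{2i}\,\frac1N\sum_kU_k^2.\tag{12}$$
Below, $u$, $w$ and $w'$ denote the vectors indexed by $0\le k<N$. Statements about $H_1$ are conditional on $v$, and $n$ is large.

**Step 2: the construction for $d\ge3/2$.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $(-\infty,2]$ and zero on $[3,\infty)$. Put $\chi_k(t)=\chi(t/\ell-k)$ and $b=\iota/\ell$. Draw independent $\xi_{k,t}\sim N(0,a_k(t)I_p)$ for $t\in\mathbb Z$, and set
$$D_{k,t}=\xi_{k,t}+\frac{a_k(t)}\ell\Big(\sqrt{\ell\Lambda}\,z_k-\sum_r\xi_{k,r}\Big),\qquad x_t=\sum_k\chi_k(t)\sum_{r\le t}D_{k,r}.$$
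Define matrices with rows $t=1,\dots,n$ by
$$\Gamma_{t,k}=b\sqrt\ell\,\chi_k(t)\,\mathbf 1\{(k-1)\ell<t\},\qquad\Phi_{t,(k,r)}=b\sqrt{a_k(r)}\,\mathbf 1\{(k-1)\ell<t<r\},$$
where $(k,r)$ ranges over the pairs with $a_k(r)>0$. Schur's bound gives $\|\Gamma\|\le4\iota$ and $\|\Phi\|\le4\iota$. Draw an independent $\nu\sim N(0,\,I-\Phi\Phi^T-3\Gamma\Gamma^T)$, and output
$$y=2\Gamma u+\nu .$$
None of these operations uses $v$.

Under $H_1$, on an enlarged probability space, we can write $\sqrt{\ell\Lambda}\,z_k=W_k+\sqrt\ell\,V_k$. Here
$$W_k\sim N(0,\ell I),\qquad V_k\sim N\big(0,(\Lambda-1)(I-vv^T)\big)$$
are independent, and $v^TW_k=\sqrt\ell\,w_k$. Put $\eta_{k,t}=D_{k,t}-a_k(t)V_k/\sqrt\ell$. These vectors arise from the $\xi_{k,t}$ by resampling their sum over $t$. They are therefore independent $N(0,a_k(t)I)$, independent of the $V_k$, and satisfy $\sum_t\eta_{k,t}=W_k$.

Let $\beta=bv$ and $\bar\eta_{k,r}=v^T\eta_{k,r}/\sqrt{a_k(r)}$. Since $v^TV_k=0$,
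$$x_t^T\beta=b\sum_k\chi_k(t)\sum_{r\le t}v^T\eta_{k,r},\qquad\text{and hence}\qquad\Gamma w-X\beta=\Phi\bar\eta .$$
Consequently
$$\epsilon=y-X\beta=\Phi\bar\eta+\sqrt3\,\Gamma w'+\nu\sim N(0,I_n).$$

*Condition A.* Let $\mathcal F_t$ be generated by all the $V_k$, the $\eta_{k,r}$ with $r\le t$, and the $\epsilon_r$ with $r<t$. Then $x_t$ is adapted. Row $t$ of $\Phi$ involves only $r>t$, so $\epsilon_t$ is uncorrelated with the generators of $\mathcal F_t$. By joint normality it is independent of $\mathcal F_t$.

*Condition B.* We have $\nabla x_t=\eta_t+f_t$, where
$$\eta_t=\sum_k\eta_{k,t},\qquad f_t=\sum_k\Big(a_k(t)\frac{V_k}{\sqrt\ell}+\ell\nabla\chi_k(t)\sqrt{\Lambda/\ell}\,z_k\Big).$$
The term $f_t$ is $\mathcal F_{t-1}$-measurable, because $\chi_k$ varies only after the support of $a_k$. The standardized $\eta_{k,r}$ and $\epsilon$ are independent of the $V_k$ and have joint covariance at least $(1-\|\Phi\|)I\succeq I/2$. Given $\mathcal F_{t-1}$, the vector $\nabla^{m+1}x_t$ is therefore Gaussian with covariance at least $I/2$. This gives Condition B with $\kappa=1/4$.

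*Conditions D and E.* Each coordinate of $f_t$ is a sum of two sequences of the form in (12). In each of them the $U_k$ are independent centered Gaussians with variance at most $\Lambda/\ell\le\ell^{2d-3}$. Since $N$ is a power of $n$, chi-square concentration applies to all $p$ coordinates at once. With probability at least $1-1/p$, for all $j$ and $r$,
$$\Big(\frac1n\sum_{t\in\mathbb Z}(\nabla_r^m\nabla X_{tj})^2\Big)^{1/2}\le C+C\ell^{d-3/2}\min(1,r/\ell)^m\le Cr^{d-3/2},$$
because $m\ge d-3/2$. The other bound in Condition D follows from $\nabla_r=Q_r\nabla$. Condition E holds because the entries of $X$ are centered Gaussians with polynomially bounded variances.

Finally, put $\theta=X\beta$. Then $E\theta_t^2\le4b^2\ell$. All the covariances $\operatorname{Cov}(\theta_t,u_k)$ are nonnegative. When $(k+1)\ell<t\le(k+2)\ell$, they equal $b\sqrt\ell/2=\Gamma_{t,k}/2$. Therefore
$$\|\Gamma\|\le4\iota,\qquad E|\theta|^2\le C\iota^2N,\qquad E\,\theta^T\Gamma u\ge c\,\iota^2N.\tag{13}$$

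**Step 3: the construction for $d<3/2$.** Let $\Psi$ be the $n\times N$ matrix $(a_k(t))$. Then $\|\Psi\|^2\le\ell$ and $\|\Psi\|_F^2\ge n/2$. Let $Z$ have rows $z_k^T$, and put
$$\omega=\frac{\ell^{d-1/2}}{\sqrt\Lambda},\qquad\varrho=\frac\iota{\omega\sqrt\ell},\qquad b=\frac\varrho{2(1+\varrho^2)},\qquad\Gamma=b\omega\Psi .$$
Since $g-1=d-1/2$, we have $\omega^2\ge\Lambda$.

Take a second batch $(\tilde u_k,\tilde z_k)$ of $N$ pairs. Draw independent standard Gaussian $\nu_0\in\mathbb R^n$, $q_0\in\mathbb R^p$ and $\Xi_0\in\mathbb R^{n\times p}$. Set
$$\tau=\min\Big\{1,\frac{2\sqrt\Lambda\,\varrho|\nu_0|}{|\tilde u|}\Big\},\qquad q=\frac\tau{|\tilde u|}\sum_k\tilde u_k\tilde z_k+\sqrt{1-\tau^2}\,q_0,\qquad\Xi=\Big(I-\frac{\nu_0\nu_0^T}{|\nu_0|^2}\Big)\Xi_0+\frac{\nu_0q^T}{|\nu_0|}.$$
Draw an independent $\nu\sim N\big(0,\,\{\tfrac34+b^2(1+\varrho^2)\}I-3\Gamma\Gamma^T\big)$, and output
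$$X=\Xi+\ell^{d-1/2}\Psi Z,\qquad y=\nu_0/2+2\Gamma u+\nu .$$

We have $\tau^2=O_P(\Lambda\varrho^2\ell)=O_P(\iota^2)$. Under $H_1$, given $\tilde u$ and $\nu_0$ with $\tau<1$,
$$q\sim N\Big(\varrho|\nu_0|v,\ I-\tau^2\big(1-\tfrac3{4\Lambda}\big)vv^T\Big).$$
Replacing this covariance by $I$ changes the joint law of $(X,y,u)$ by $o(1)$ in total variation, so we make that replacement. Then $\Xi-\varrho\nu_0v^T$ is a standard Gaussian matrix independent of $\nu_0$.

With $\beta=bv$ we obtain
$$\theta=X\beta=b\Xi v+\Gamma w,\qquad\epsilon=(\nu_0/2-b\Xi v)+\sqrt3\,\Gamma w'+\nu .$$
By the choice of $b$, the vector $\nu_0/2-b\Xi v$ is uncorrelated with $\Xi$ and has covariance $\{\frac14-b^2(1+\varrho^2)\}I$. So $\epsilon\sim N(0,I_n)$, independently of $(\Xi,Z)$.

The rows of $\Xi$ are independent $N(0,I+\varrho^2vv^T)$. Conditions A and B therefore hold with $\mathcal F_t$ generated by $Z$, the first $t$ rows of $\Xi$, and the errors before time $t$. By (12) and chi-square concentration,
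$$\|\nabla_rX_j\|_n\le C+C\ell^{d-1/2}\min(1,r/\ell)\le Cr^{d-1/2}$$
for all $j$ and $r$, with probability at least $1-1/p$. Since $m=0$, this is Condition D. Condition E holds as before. The bounds (13) hold as well, because
$$E|\theta|^2=nb^2(1+\varrho^2)+\|\Gamma\|_F^2,\qquad E\,\theta^T\Gamma u=\tfrac12\|\Gamma\|_F^2\asymp\iota^2N.$$

**Step 4: proof of (i).** Run the procedure on the constructed data. Reject $H_0$ if
$$T=\hat\theta^T\Gamma u/|\hat\theta|>\iota^{3/2}\sqrt N,$$
with $T=0$ when $\hat\theta=0$.

Under $H_1$, the pair $(\theta,u)$ is centered and jointly Gaussian. Hence
$$\operatorname{Var}(\theta^T\Gamma u)\le2\|\Gamma\|^2E|\theta|^2\le C\iota^4N.$$
By (13), $\theta^T\Gamma u\ge c\,\iota^2N$ with probability tending to one, while $|\theta|$ and $|\Gamma u|$ are $O_P(\iota\sqrt N)$. By (11), a successful procedure has $|\hat\theta-\theta|=o_P(\iota\sqrt N)$. So $T$ is positive and at least of order $\iota\sqrt N$ in probability, and the test rejects with probability tending to one.

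Under $H_0$, the pair $(u,\nu)$ is independent of $X$, of $\nu_0$ when it is present, and of the internal randomness of the procedure. Condition on these and on $2\Gamma u+\nu$, which fixes $\hat\theta$. Then $u$ is Gaussian with covariance at most $I$. Since $\operatorname{Cov}\nu\succeq I/2$, its conditional mean $\bar u$ satisfies
$$E|\bar u|^2\le8\|\Gamma\|_F^2\le C\iota^2N.$$
Thus $|T|\le\|\Gamma\|(|\bar u|+O_P(1))=O_P(\iota^2\sqrt N)$, and the test accepts with probability tending to one. This contradicts Conjecture F.

**Step 5: proof of (ii) and (iii).** Use the data of Step 2, for which $s\beta_{\min}^2=b^2=\iota^2/\ell^2$. By (11), the signal condition in (ii) holds.

Let $\hat{\mathcal M}$ be the output. Accept $H_0$ if it is empty or has more than $2s$ elements. Otherwise, form the sample second moment matrix of $\lceil s\log n\rceil$ unused vectors $z_k$, restricted to $\hat{\mathcal M}$. Reject if its least eigenvalue is below $0.9$.

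Under $H_0$ this eigenvalue tends to one in probability, because the dimension is negligible compared with the sample size. Under $H_1$, suppose $\hat{\mathcal M}$ contains half of $\mathcal M_*$. The variance of $z$ in the direction of $v_{\hat{\mathcal M}}$ is then at most $1-(1-\Lambda^{-1})/2\le3/4$, so the test rejects with probability tending to one. This contradicts Conjecture F and proves (ii).

An estimator as in (iii) has $|\hat\beta-\beta|^2\le b^2/8$ with probability tending to one, by (11). Thresholding it at $b/(2\sqrt s)$ makes at most $s/2$ mistakes, by (3). The same test then applies. ∎

### 7.2 Gaussian Integrated Processes

Let $d\ne3/2$ and $\log p\le n$. Suppose each $\nabla^{m+1}X_{tj}$ is a centered stationary Gaussian process with spectral density at most $K_0|\omega|^{2(m+1-d)}$ on $[-\pi,\pi]$. Dependence between the series is arbitrary. Put $a=(2d-2m-2)_+$, so that $0\le a<1$.

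The transfer function of $\nabla_r$ has modulus at most $\min(2,r|\omega|)$. The two series in Condition D therefore have spectral densities at most
$$C\min(1,r|\omega|)^{2m+2}|\omega|^{-2d}\qquad\text{and}\qquad C\min(1,r|\omega|)^{2m}|\omega|^{2-2d}.$$
When $m=0$, the second series is the first with $r=1$.

A spectral density bounded by $|\omega|^{-a}$ gives an $n\times n$ covariance matrix of norm at most $Cn^a$, as one sees by splitting the integral at $|\omega|=1/n$. Let $L$ be the power of $r$ in the corresponding bound of Condition D. Each of the two covariance matrices then has trace at most $CnL^2$ and norm at most $CnL^2(r/n)^{1-a}$.

By (8) and a union bound over $j$ and $r$, Condition D holds with a constant $K$ provided $(r/n)^{1-a}\log p\le1$ throughout its range of $r$. This is automatic when $a=0$, and so for every integer $d$. Otherwise it holds when $\log p\le n^{(1-a)(1-1/g)}$.
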